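\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Hs}{\mathcal H}
\newcommand{\M}{\mathcal M}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{Testable Implications of Shape Constraints\\ for Kernel Ridge Derivatives}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sen (2025) tests shape constraints through the derivatives of a ridge-regularized population function on a finite grid. We ask whether these derivatives say anything about the shape of the regression function itself. For the Gaussian kernel and any covariate with unbounded support, they say nothing: at every penalty and on every grid, every vector of slopes is produced by a bounded, strictly increasing function. The analogous statement holds for convexity. For half-integer Mat\'ern kernels with a small penalty or a short lengthscale, an increasing function can reproduce the entire slope curve on a region where the covariate density has nonzero derivative, and we find the exact order of its size. In these cases, no valid test based on the estimated slopes is consistent. We also characterize the exceptions. For a stationary kernel of Sobolev type, monotonicity on arbitrarily short regions restricts the slopes if and only if the spectral density is the reciprocal of a polynomial and the covariate is locally uniform. With the Mat\'ern-$5/2$ kernel, a fine, equally spaced grid then needs exactly seven points, and a seven-term filter gives a valid Wald test at a fixed penalty.
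\end{abstract}

\section{Introduction}

Suppose that a kernel ridge fit of bond returns on maturity rises and then falls, and that the fall is far too large to be sampling noise. Can we conclude that expected returns fall somewhere? If not, is there any pattern of fitted slopes from which we could? These questions arise from Sen (2025), who holds the ridge penalty fixed, differentiates the fit at finitely many points, and applies the one-sided Wald test of Wolak (1989) to the resulting vector. That paper is explicit that its null hypothesis concerns the regularized target. Its Proposition~4.10 transfers strict derivative signs between this target and the minimum-norm target as the penalty vanishes, and leaves the boundary of the null undecided. Economic theory, however, restricts the unregularized function, and the penalties used in practice need not be small.

There is a natural way to try to close this gap. The vector of regularized slopes is linear in the regression function, so the vectors generated by increasing functions form a convex cone. If regularization distorts monotonicity, this cone is not the nonnegative orthant. But chi-bar-square theory applies to any closed convex cone, and one could use the correct one. The result would be a test of the economic hypothesis with $\sqrt T$ asymptotics and no undersmoothing. An increasing function with a negative regularized slope is no obstacle to this plan. The plan fails only if the cone is the whole space.

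We show that it often is. For the Gaussian kernel, the cone is the whole space on every grid if and only if the covariate has unbounded support, whatever the penalty and the lengthscale (Theorem~\ref{thm:gauss}). The same collapse occurs on bounded supports for a compactly supported kernel (Proposition~\ref{prop:wendland}). For the Mat\'ern kernel of Sen (2025), it occurs for a different reason: where the covariate density varies, shrinkage converts the level of the function into a slope. Any slope curve can then be imitated by an increasing function, whose norm must be larger by a factor of order $1+\ell/\lambda$, where $\ell$ is the lengthscale and $\lambda$ the penalty (Theorem~\ref{thm:matern}). Whenever the cone collapses, there is a fixed violation against which every valid test based on the estimated slopes and the covariates has power close to its level (Theorem~\ref{thm:power}).

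We then determine when the plan succeeds for monotonicity within a region, which is the form of the hypotheses in Sen's applications. Among stationary kernels of Sobolev type, it succeeds on all subregions exactly when the kernel is Markov and the covariate density is constant (Theorem~\ref{thm:char}). In that case an explicit filter turns regularized slopes into exact local averages of the true slope. For the Mat\'ern-$5/2$ kernel the filter uses seven points, and six do not suffice (Theorem~\ref{thm:count}). Most of the applications in Sen (2025) use five points per region.

The closest earlier work asks whether a smoother preserves shape, that is, whether the cone lies in the orthant. Pinelis (2020) settles this for three classical kernel smoothers. Chaudhuri and Marron (2000) justify inference on a smoothed target by the fact that Gaussian convolution creates no new modes, in sharp contrast to what we find for Gaussian ridge regression. For penalized estimators, negative equivalent-kernel weights have been familiar since Silverman (1984), and Aubin-Frankowski and Szab\'o (2020) document violations of monotonicity numerically. Liu and Li (2023) and Tuo and Zou (2024) study ridge derivatives as the penalty vanishes, and Hou and Li (2026) show that their bias is not determined by the Sobolev equivalence class of the kernel. None of these results excludes a recalibrated test, and we know of no earlier description of the cone. Nor are our lower bounds instances of an untestable hypothesis in the sense of Canay, Santos, and Shaikh (2013), since monotonicity can be tested from the raw data (D\"umbgen and Spokoiny, 2001; Chetverikov, 2019). We borrow three classical ideas: the link between the Markov property and the reciprocal of the spectral density (Levinson and McKean, 1964), the antilocality of fractional operators (Segal and Goodman, 1965), and exponential B-splines (see Unser and Blu, 2005).

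Section~\ref{sec:framework} defines the cone and gives a dual description. Sections~\ref{sec:global} and~\ref{sec:regional} treat global and regional restrictions, Section~\ref{sec:inference} draws the consequences for testing, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{General framework}\label{sec:framework}

\paragraph{Notation.}
We write $D$ for differentiation, $*$ for convolution, and $\widehat g(\omega)=\int e^{-i\omega x}g(x)\dd x$. The space $C^1_b$ consists of the continuously differentiable functions on $\R$ with $\|g\|_{C^1}=\|g\|_\infty+\|g'\|_\infty<\infty$. Intervals have positive length. The constants $c$ and $C$ are positive and may change from line to line.

\subsection{Regularized slopes}

Let $X$ be a scalar covariate with law $P$, and let $h(x)=\mathbb E[Y\,|\,X=x]$. This is the case of Sen (2025) in which the payoff generated by $h$ is $h(X)$. The population targets of that paper's univariate applications have this form.

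Throughout, the kernel is $\Phi(x-y)$, where $\Phi$ is even, positive definite, and twice continuously differentiable, $\Phi(0)=1$, and $\Phi$ and $\Phi'$ are integrable. Its spectral density is $f=\widehat\Phi$, its reproducing kernel Hilbert space is $\Hs$, and its feature map is $\phi(x)=\Phi(\cdot-x)$. The functional $g\mapsto g'(\xi)$ on $\Hs$ is represented by $\phi'(\xi)=-\Phi'(\cdot-\xi)$. With $\Sigma=\mathbb E[\phi(X)\otimes\phi(X)]$, a penalty $\lambda>0$, and a grid $\xi_1<\dots<\xi_n$, the regularized target and its slope vector are
\[
h_\lambda=(\Sigma+\lambda)^{-1}\mathbb E[h(X)\phi(X)],
\qquad
\theta(h)=\bigl(h_\lambda'(\xi_1),\dots,h_\lambda'(\xi_n)\bigr)^\top .
\]

\begin{example}[Kernels]\label{ex:kernels}
Let $\ell>0$. The Gaussian kernel is $\Phi(x)=\exp(-x^2/2\ell^2)$. The Mat\'ern kernel of order $m>3/2$ has $f(\omega)=c_m\ell(1+\ell^2\omega^2)^{-m}$, and Mat\'ern-$5/2$ is the case $m=3$. The Wendland kernel is $\Phi(x)=(1-r)_+^5(8r^2+5r+1)$ with $r=|x|/\ell$. The Wendland and Mat\'ern-$5/2$ kernels both generate the Sobolev space $H^3(\R)$ (Wendland, 2005).
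\end{example}

We call the kernel \emph{Markov} if $1/f(\omega)=Q(i\omega)$ for a polynomial $Q$, which is then real and even, of degree $2m$ say. A Mat\'ern kernel is Markov exactly when its order is an integer. For a Markov kernel, $Q(D)\Phi=\delta_0$. The normal equation $\lambda h_\lambda=\Phi*((h-h_\lambda)P)$ therefore gives
\begin{equation}\label{eq:ode}
\lambda Q(D)h_\lambda+p\,h_\lambda=p\,h
\end{equation}
on any open interval where $P$ has a positive $C^1$ density $p$. In particular, $h_\lambda$ is $C^{2m+1}$ there when $h\in C^1_b$. Conversely, if $v\in C^{2m}$ has compact support in such an interval, then $\Phi*Q(D)v=v$, and hence
\begin{equation}\label{eq:inverse}
g=v+\lambda Q(D)v/p\quad\Longrightarrow\quad g_\lambda=v .
\end{equation}

\subsection{The attainable cone}

Let $I$ be either $\R$ or a compact interval containing the grid, and put
\[
\M(I)=\{h\in C^1_b:\ h'>0\text{ on }I\},
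\qquad
\Theta(I)=\{\theta(h):h\in\M(I)\}.
\]

\begin{definition}[Informative grid]
The grid is \emph{uninformative for $I$} if $\Theta(I)=\R^n$, and \emph{informative for $I$} otherwise.
\end{definition}

On an uninformative grid, even exact knowledge of $\theta(h)$ can never refute monotonicity. A grid that is uninformative for $\R$ is uninformative for every region. An informative grid, on the other hand, supports a linear inequality, which we describe as follows. For $a\in\R^n$, define
\[
\nu=\sum_ja_j\delta_{\xi_j},
\qquad
w=(\Sigma+\lambda)^{-1}\sum_ja_j\phi'(\xi_j),
\qquad
W(x)=\int_{(x,\infty)}w\dd P .
\]
The function $w$ is bounded and continuous, and $W$ is bounded and right-continuous.

\begin{lemma}[Dual description]\label{lem:dual}
For every $a\in\R^n$ and every bounded $h$,
\begin{equation}\label{eq:dual}
a^\top\theta(h)=\int wh\dd P,
\qquad
\lambda w=\Phi'*W-\Phi'*\nu .
\end{equation}
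If the grid is informative for $I$, there is an $a\neq0$ for which $W\geq0$ on $\R$ and $W=0$ outside $I$.
\end{lemma}

We call such an $a$ a \emph{certificate}, and write $b$ for the largest grid point whose coefficient is nonzero.

\section{Global shape restrictions}\label{sec:global}

\subsection{Kernels with light tails}

\begin{theorem}[Gaussian kernel]\label{thm:gauss}
Let $\Phi$ be Gaussian, and let $\ell>0$ and $\lambda>0$ be arbitrary.
\begin{enumerate}
\item Every grid is uninformative for $\R$ if and only if $\supp P$ is unbounded.
\item Suppose that $\supp P$ is unbounded and $\mathbb EX^2<\infty$. On every grid, every vector in $\R^n$ equals $(h_\lambda''(\xi_j))_{j\le n}$ for some Lipschitz $C^2$ function $h$ with $h''>0$.
\end{enumerate}
\end{theorem}

No regularity of $P$ is required, and the grid may be arbitrarily fine and wide. The proof shows that the part of $W$ beyond the grid eventually outweighs the grid points in \eqref{eq:dual}, and then forces $W$ to become negative. For a compactly supported kernel, this happens within one lengthscale.

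\begin{proposition}[Wendland kernel]\label{prop:wendland}
Let $\Phi$ be the Wendland kernel, and let $\supp P=[x_-,x_+]$. For every $\lambda>0$, every grid in $[x_-,x_+-\ell)$ is uninformative for $\R$.
\end{proposition}

\subsection{Mat\'ern kernels}

Mat\'ern kernels have exponential tails, to which this argument does not apply. Put $\tau=\lambda Q(0)=\lambda/(c_m\ell)$. By \eqref{eq:ode}, a target that equals a constant $s$ on a region comes from a function that equals $s(1+\tau/p)$ there. If $p$ is strictly monotone, so is this function. The next theorem shows that it can be continued monotonically to the whole line and used to hide any violation.

\begin{theorem}[Imitation of the slope curve]\label{thm:matern}
Let $\Phi$ be a Mat\'ern kernel of integer order $m\geq2$. Let $I$ be a compact interval, and suppose that $P$ has a positive $C^1$ density $p$ near $I$, with $p'\neq0$ on $I$. Fix $\bar\ell>0$. There are constants $c,C$, depending only on $m$, $I$, $p$, and $\bar\ell$, such that the following statements hold whenever $\ell\leq\bar\ell$ and $\min\{\ell,\lambda\}\leq c$.
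\begin{enumerate}
\item For every nonzero $g\in C^1_b$, there is an $h\in\M(\R)$ with
\[
h_\lambda'=g_\lambda'\ \text{ on }I,
\qquad
\|h\|_{C^1}\leq C(1+\ell/\lambda)\|g\|_{C^1}.
\]
\item Every grid in $I$ is uninformative for $\R$.
\item The factor in Part~1 is optimal. If $g'\leq-1$ at some point of $I$, then every $h\in\M(I)$ with $h_\lambda'=g_\lambda'$ on $I$ satisfies $\|h-g\|_\infty\geq c(1+\ell/\lambda)$.
\end{enumerate}
\end{theorem}

The support of $P$ may be compact, and the constants do not depend on the grid. At a short lengthscale, the theorem covers all penalties. Parts~1 and~3 show that, among functions of bounded $C^1$ norm, the slope curve resolves violations of monotonicity down to the order $\lambda/(\lambda+\ell)$ and no further.

\section{Regional shape restrictions}\label{sec:regional}

We now restrict $h$ only on a compact interval $I$. The results of this section require no smallness of $\lambda$ or $\ell$.

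\begin{assumption}[Interior region]\label{ass:interior}
The law $P$ has a positive $C^1$ density $p$ on an open interval $J$, and the regions considered are compact intervals $I\subset J$. Either $\supp P=\R$, or $\Phi$ is real analytic on $(0,\infty)$.
\end{assumption}

The second alternative holds for the Gaussian kernel and all Mat\'ern kernels. We say that a kernel is of \emph{Sobolev type} if $f(\omega)\geq c(1+|\omega|)^{-N}$ for some $N$.

\begin{theorem}[Characterization]\label{thm:char}
Let Assumption~\ref{ass:interior} hold, and let $\lambda>0$.
\begin{enumerate}
\item Every grid in $I$ is uninformative for $I$ in each of the following cases: $p'\neq0$ on $I$; the kernel is Gaussian; the kernel is Mat\'ern of noninteger order.
\item Let the kernel be of Sobolev type. Every region $I\subset J$ contains a grid that is informative for $I$ if and only if the kernel is Markov and $p$ is constant on $J$.
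\end{enumerate}
\end{theorem}

Sufficiency in Part~2 is constructive. For a Markov kernel and $p=p_0$ on $J$, let $s_1,\dots,s_{2m}$ be the roots of $R(s)=1+\lambda Q(s)/p_0$. None lies on the imaginary axis, where $R>1$. Consider a spacing $\Delta>0$ with
\begin{equation}\label{eq:spacing}
\Delta\max_k|\operatorname{Im}s_k|<\pi ,
\end{equation}
and define real coefficients $\gamma_0,\dots,\gamma_{2m}$ by
\[
\sum_{j=0}^{2m}\gamma_jz^j=R(0)\prod_{k=1}^{2m}\frac{z-e^{s_k\Delta}}{1-e^{s_k\Delta}} .
\]

\begin{proposition}[Exact filter]\label{prop:filter}
Let the kernel be Markov, let $p=p_0$ on $J$, and let \eqref{eq:spacing} hold. There is a probability density $B$ on $[0,2m\Delta]$ such that, for every $h\in C^1_b$ and $[x,x+2m\Delta]\subset J$,
\begin{equation}\label{eq:filter}
\sum_{j=0}^{2m}\gamma_j\,h_\lambda'(x+j\Delta)=\int B(t)\,h'(x+t)\dd t .
\end{equation}
\end{proposition}

Under a uniform design, Propositions~\ref{prop:wendland} and~\ref{prop:filter} give opposite answers for two kernels with the same Sobolev space. Smoothness and spectral decay therefore do not decide whether a test can be recalibrated. The number of grid points also matters.

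\begin{theorem}[Minimal grid]\label{thm:count}
Let $\Phi$ be a Mat\'ern kernel of integer order $m\ge2$, and let Assumption~\ref{ass:interior} hold.
\begin{enumerate}
\item Fix any grid in $I$ with $n\leq2m$. The penalties at which it is informative for $I$ form a finite set, possibly empty, or a sequence tending to zero.
\item Let $p$ be constant on $J$. An equally spaced grid in $I$ whose spacing satisfies \eqref{eq:spacing} is informative for $I$ if and only if $n\geq2m+1$.
\end{enumerate}
\end{theorem}

\section{Statistical inference}\label{sec:inference}

Let $\widehat\theta_T$ be the slope vector of the kernel ridge estimator computed from $(X_t,Y_t)_{t\leq T}$. We use the following result of Sen (2025, Proposition~4.4 and Theorem~4.5). Suppose that the responses are bounded and the observations are strictly stationary and strongly mixing at a polynomial rate with exponent above two. Let $\widehat\Omega_T$ be the Bartlett long-run covariance estimator, with a bandwidth that diverges and is $o(T^{1/4})$. Then
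\begin{equation}\label{eq:clt}
\sqrt T\bigl(\widehat\theta_T-\theta(h)\bigr)\overset d\longrightarrow N(0,\Omega),
\qquad
\widehat\Omega_T\overset p\longrightarrow\Omega .
\end{equation}
The Wald statistic for a closed convex cone $\mathcal K$ is $T\min_{v\in\mathcal K}(\widehat\theta_T-v)^\top\widehat\Omega_T^{-1}(\widehat\theta_T-v)$.

\paragraph{Uninformative grids.}
The lower bound already holds for independent observations. Let $Y_t=h(X_t)+\varepsilon_t$, where the $X_t$ are i.i.d.\ with law $P$. The errors are i.i.d., centered, bounded, and independent of the covariates, and have an absolutely continuous density with finite Fisher information. An example is $\cos^2(\pi y/2)$ on $[-1,1]$.

\begin{theorem}[No recalibration is consistent]\label{thm:power}
Suppose that the grid is uninformative for $I$.
\begin{enumerate}
\item For every closed convex cone $\mathcal K\neq\R^n$, there is an $h\in\M(I)$ under which the Wald statistic for $\mathcal K$ tends to infinity in probability.
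\item For every bounded $g$, there are $h\in\M(I)$ and $C<\infty$ such that, for all $\eta>0$ and $T\geq1$, the laws of $(X_1,\dots,X_T,\widehat\theta_T)$ under the regression functions $\eta g$ and $\eta h$ are within $C(\eta+1/T)$ in total variation.
\end{enumerate}
\end{theorem}

Consider any sequence of tests based on the covariates and $\widehat\theta_T$ that has asymptotic level $\alpha$ at each fixed $h\in\M(I)$. The tests may be randomized and may use knowledge of $P$ and of the error law. By Part~2, their asymptotic power against the fixed alternative $\eta g$ is at most $\alpha+C\eta$. This holds even when $g$ is strictly decreasing, a violation that a comparison of two sample means detects with probability tending to one.

\paragraph{A filtered Wald test.}
In the setting of Proposition~\ref{prop:filter}, take $n\geq2m+1$ points with spacing $\Delta$ that span $I$. Define the $(n-2m)\times n$ matrix $A$ by $(A\theta)_i=\sum_j\gamma_j\theta_{i+j}$. It depends on the design only through $p_0$, which we take as known.

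\begin{proposition}[Validity for the regression function]\label{prop:test}
Let $h\in C^1_b$, and let \eqref{eq:clt} hold with $\Omega>0$. Form the Wald statistic for the nonnegative orthant from $A\widehat\theta_T$ and $A\widehat\Omega_TA^\top$, and use the plug-in chi-bar-square critical value at a level $\alpha<1/2$. If $h$ is nondecreasing on $I$, the asymptotic rejection probability is at most $\alpha$. Otherwise, it equals one on every sufficiently fine grid of this form.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

The tests of Sen (2025) are valid for the regularized target, and our results do not contradict any theorem of that paper. They show that the restriction to this target cannot in general be removed by a different null cone, a different critical value, or a finer grid. For regional monotonicity and stationary kernels of Sobolev type, it can be removed on all subregions precisely for Markov kernels and locally uniform designs.

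Our constants are not explicit, and the imitating functions in Theorem~\ref{thm:gauss} and Proposition~\ref{prop:wendland} may be very large. The results therefore do not show that any particular empirical rejection is spurious. They show that attributing a rejection to the regression function requires information beyond the slopes, such as a bound on the level of that function.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adams, R. A., and J. J. F. Fournier (2003): \emph{Sobolev Spaces}, 2nd ed., Academic Press.

Aubin-Frankowski, P.-C., and Z. Szab\'o (2020): ``Hard shape-constrained kernel machines,'' arXiv:2005.12636.

Canay, I. A., A. Santos, and A. M. Shaikh (2013): ``On the testability of identification in some nonparametric models with endogeneity,'' \emph{Econometrica}, 81.

Chaudhuri, P., and J. S. Marron (2000): ``Scale space view of curve estimation,'' \emph{Annals of Statistics}, 28.

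Chetverikov, D. (2019): ``Testing regression monotonicity in econometric models,'' \emph{Econometric Theory}, 35.

D\"umbgen, L., and V. G. Spokoiny (2001): ``Multiscale testing of qualitative hypotheses,'' \emph{Annals of Statistics}, 29.

Hou, Y., and Y. Li (2026): ``Kernel ridge regression over H\"older classes: function and derivative losses,'' arXiv:2607.26065.

Levinson, N., and H. P. McKean (1964): ``Weighted trigonometrical approximation on $R^1$ with application to the germ field of a stationary Gaussian noise,'' \emph{Acta Mathematica}, 112.

Liu, Z., and M. Li (2023): ``On the estimation of derivatives using plug-in kernel ridge regression estimators,'' \emph{Journal of Machine Learning Research}, 24.

Pinelis, I. (2020): ``Monotonicity preservation properties of kernel regression estimators,'' arXiv:2007.01757.

Segal, I. E., and R. W. Goodman (1965): ``Anti-locality of certain Lorentz-invariant operators,'' \emph{Journal of Mathematics and Mechanics}, 14.

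Sen, R. (2025): ``Kernel-based nonparametric tests for shape constraints,'' arXiv:2510.16745, revised version.

Silverman, B. W. (1984): ``Spline smoothing: the equivalent variable kernel method,'' \emph{Annals of Statistics}, 12.

Tuo, R., and L. Zou (2024): ``Asymptotic theory for linear functionals of kernel ridge regression,'' arXiv:2403.04248.

Unser, M., and T. Blu (2005): ``Cardinal exponential splines: Part I,'' \emph{IEEE Transactions on Signal Processing}, 53.

Wendland, H. (2005): \emph{Scattered Data Approximation}, Cambridge University Press.

Wolak, F. A. (1989): ``Testing inequality constraints in linear econometric models,'' \emph{Journal of Econometrics}, 41.
\endgroup

\appendix

\section{Proofs for Section~\ref{sec:framework}}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Since $(\Sigma+\lambda)^{-1}$ is self-adjoint, $a^\top\theta(h)=\langle w,\mathbb E[h(X)\phi(X)]\rangle_\Hs=\int wh\dd P$. Evaluating $(\Sigma+\lambda)w=\sum_ja_j\phi'(\xi_j)$ at $x$ gives
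\[
\lambda w(x)+\int\Phi(x-y)w(y)\dd P(y)=-(\Phi'*\nu)(x).
\]
Insert $\Phi(x-y)=-\int_{z<y}\Phi'(x-z)\dd z$. By Fubini's theorem, the integral equals $-(\Phi'*W)(x)$, which proves \eqref{eq:dual}.

The set $\Theta(I)$ is a convex cone. If it is not $\R^n$, separation gives an $a\neq0$ with $\int wh\dd P\geq0$ for all $h\in\M(I)$. This inequality passes to bounded pointwise limits. These include $\mathbf 1_{(x,\infty)}$ for every $x$, and $-\mathbf 1_{(x,\infty)}$ for every $x\notin I$.
\end{proof}

We repeatedly use the following consequence of the continuity of $w$:
\begin{equation}\label{eq:vanish}
W=0\text{ on an open interval }U\quad\Longrightarrow\quad w=0\text{ on }U\cap\supp P .
\end{equation}

\section{Proofs for Section~\ref{sec:global}}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Rescale so that $\ell=1$. In Steps~1, 2, and~4 the support is unbounded, and after a reflection we may take it to be unbounded above. For Steps~1 and~2, suppose that a certificate exists.

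\emph{Step 1: $W$ cannot vanish on $(b,\infty)$.}
If it does, then for $x>b$,
\[
|(\Phi'*W)(x)|\leq\|W\|_\infty\Phi(x-b)=o\bigl(|\Phi'(x-b)|\bigr)\qquad(x\to\infty).
\]
Also $\Phi'(x-\xi_j)=o(|\Phi'(x-b)|)$ for $\xi_j<b$. By \eqref{eq:dual}, $\lambda w(x)/|\Phi'(x-b)|$ tends to the nonzero coefficient of $b$. This contradicts \eqref{eq:vanish}.

\emph{Step 2: $W$ must become negative.}
By Step~1 and right-continuity, $W\geq c$ on an interval $[b_1,b_2]$ with $b_1>b$. Since $\Phi'\leq0$ on $[0,\infty)$, all large $y$ satisfy
\[
\int_{z\leq y}\Phi'(y-z)W(z)\dd z\leq-c(b_2-b_1)|\Phi'(y-b_1)|<-|(\Phi'*\nu)(y)| .
\]
The integral over $z>y$ is at most $\overline W(y):=\sup_{z\geq y}W(z)$, because $\int_{-\infty}^0\Phi'=1$. Thus $\lambda w(y)<\overline W(y)$ for all $y\geq y_0$. Choose $x\geq y_0$ with $P((x,\infty))\leq\lambda/2$. Every $z\geq x$ has $P((z,\infty))>0$, so
\[
W(z)<\lambda^{-1}\overline W(x)\,P((z,\infty))\leq\overline W(x)/2 .
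\]
Taking the supremum over $z$ gives $\overline W(x)=0$. The strict inequality then gives $W(z)<0$, a contradiction. Hence every grid is uninformative.

\emph{Step 3: bounded support.}
Let $\supp P$ lie in a compact interval $U$. The elements $\phi'(\xi)$, $\xi\in\R$, span a dense subspace of $\Hs$, since $\Hs$ contains no nonzero constant. As $\Sigma+\lambda$ is an isomorphism, the functions $w$ obtained from all grids and all $a$ also form a dense subspace. The space $\Hs$ contains all derivatives of $\Phi$, and hence all polynomial multiples of $\Phi$. Restriction therefore maps $\Hs$ continuously onto a dense subspace of $C^1(U)$. We can thus find two functions $w$ that are strictly increasing on $U$ and have $P$-means of opposite signs. A convex combination, defined on the union of their grids, is strictly increasing on $U$ and has mean zero. Its coefficient vector is nonzero, and $a^\top\theta(h)=\operatorname{Cov}(w(X),h(X))\geq0$ for all $h\in\M(\R)$. This grid is informative, which completes Part~1.

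\emph{Step 4: convexity.}
Suppose that Part~2 fails. Define $w$ with $\Phi''(\cdot-\xi_j)$ in place of $\phi'(\xi_j)$. Separation gives an $a\neq0$ with $\int wh\dd P\geq0$ for all $h$ in the stated class. By dominated convergence, this extends to affine functions of either sign and to $y\mapsto(y-x)_+$. Hence
\[
V(x):=\int(y-x)_+w(y)\dd P(y)=\int(x-y)_+w(y)\dd P(y)
\]
is nonnegative, continuous, and bounded, and $V''=wP$. The identity $\Phi(x-y)=\int(y-z)_+\Phi''(x-z)\dd z$ gives
\[
\lambda w=\Phi''*\nu-\Phi''*V .
\]
If $V=0$ on $(b,\infty)$, then $|(\Phi''*V)(x)|\leq\|V\|_\infty|\Phi'(x-b)|=o(\Phi''(x-b))$, and we reach a contradiction as in Step~1. So $V$ is positive on an interval to the right of $b$. For large $y$ it follows that $|(\Phi''*\nu)(y)|<\frac12\int_{z\leq y-1}\Phi''(y-z)V(z)\dd z$. We have $\Phi''\geq-1$ on $[-1,1]$ and $\Phi''>0$ elsewhere. With $c_0=\Phi''(4)/2\in(0,1)$, therefore,
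\[
\lambda w(y)<\int_{y-1}^{y+1}V-c_0\int_{y-4}^{y-2}V .
\]
Put $v_k=\int_k^{k+1}V$ and $\bar v_k=\sup_{i\geq k}v_i$. For large integers $k$,
\begin{equation}\label{eq:convex}
\lambda w(y)<3\bar v_{k-1}-c_0v_{k-3},\qquad y\in[k,k+1].
\end{equation}
In particular, $\lambda w\leq3\bar v_{k-1}$ on $[k,\infty)$. By the definition of $V$,
\[
\bar v_k\leq3\lambda^{-1}\bar v_{k-1}\,\mathbb E(X-k)_+\leq(c_0/3)\,\bar v_{k-1}
\]
for large $k$. Since $\bar v_{k-1}=\max\{v_{k-1},\bar v_k\}$, this forces $\bar v_{k-1}=v_{k-1}$. Consequently $3\bar v_{k-1}\leq c_0\bar v_{k-2}\leq c_0v_{k-3}$ for large $k$. By \eqref{eq:convex}, $w<0$ on a right half-line. Then $V<0$ there, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wendland}]
For $0<x<\ell$, we have $\ell\Phi'(x)=-14r(1-r)^4(1+4r)<0$, and $\Phi(x)/\Phi'(x)\to0$ as $x\uparrow\ell$. Suppose that a certificate exists, and put $z_*=\sup\{z:W(z)>0\}\leq x_+$, with $\sup\emptyset=-\infty$. By \eqref{eq:vanish}, $w=0$ on $(z_*,\infty)\cap\supp P$. If $z_*$ is finite, then $W(z_*)=0$, and $W$ is positive on intervals arbitrarily close to $z_*$.

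If $z_*>b+\ell$, then $\lambda w(z_*)=(\Phi'*W)(z_*)<0$. Hence $W(z)=\int_{(z,z_*]}w\dd P\leq0$ for all $z$ slightly below $z_*$, contrary to the definition of $z_*$.

If $b<z_*\leq b+\ell$, choose $x$ with $b+\ell<x<\min\{z_*+\ell,x_+\}$. Then $0=\lambda w(x)=(\Phi'*W)(x)<0$.

If $z_*\leq b$, let $a_b$ be the coefficient of $b$. As $x\uparrow b+\ell$, we have $0=\lambda w(x)=-a_b\Phi'(x-b)+O(\Phi(x-b))$, which forces $a_b=0$. All three cases are impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matern}]
Fix a compact interval $U$, with $I$ in its interior, on which $p$ is positive and $C^1$ and $p'\neq0$. Define $\rho\in(0,1)$, $\delta$, and $L$ by
\[
\rho^{2m}=\frac{\tau}{1+\tau},\qquad\delta=\rho\ell,\qquad
L=\frac{\lambda Q(D)+p}{1+\tau}=(\rho^2-\delta^2D^2)^m+(1-\rho^{2m})p .
\]
Since $\delta^{2m}\leq\min\{\ell^{2m},\ell^{2m-1}\lambda/c_m\}$, the choice of $c$ makes $\delta\le1$ as small as we wish. Also $1+1/\tau=(\ell/\delta)^{2m}\leq C\delta^{-2m}$. No constant below depends on $\lambda$, $\ell$, or $g$.

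\emph{Step 1: an approximate imitation.}
Normalize $\|g\|_{C^1}=1$. Choose $s$ with $|s|\leq C/\tau$ and $s\tau(1/p)'\geq3$ on $U$. On $U$, put $h^0=g+s(1+\tau/p)$, so that $2\leq(h^0)'\leq C$. Extend $h^0$ to an element of $\M(\R)$ by letting its derivative decay exponentially, at unit rate, outside $U$. Then $\|h^0\|_{C^1}\leq C(1+1/\tau)$. Put $d=h^0-g$ and $e=(1+\tau)(d_\lambda-s)$. By \eqref{eq:ode},
\[
Le=p\,d-s(\tau+p)=0\quad\text{on }U .
\]
Ridge regression satisfies $\|d_\lambda\|_{L^2(P)}\leq\|d\|_\infty$ and $\|d_\lambda\|_\infty\leq\|d_\lambda\|_\Hs\leq\|d\|_\infty/\lambda$. If $\tau\leq1$, the first bound gives $\|e\|_{L^2(U)}\leq C/\tau$. If $\tau>1$, the second gives $\|e\|_{L^2(U)}\leq C(1+1/\ell)$. In both cases, $\|e\|_{L^2(U)}\leq C\delta^{-2m}$.

\emph{Step 2: the error is small in the interior.}
For an interval $E$, put $[v]_E=\sum_{j=0}^{2m}\|(\delta D)^jv\|_{L^2(E)}$. The interpolation inequality on an interval (Adams and Fournier, 2003, Theorem~5.2) gives, for $j<2m$ and $0<t\leq1$,
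\[
\|(\delta D)^je\|_{L^2(U)}\leq C\bigl(t^{2m-j}\|(\delta D)^{2m}e\|_{L^2(U)}+t^{-j}\|e\|_{L^2(U)}\bigr).
\]
The equation $Le=0$ bounds $(\delta D)^{2m}e$ by the terms of lower order. Taking $t$ small and fixed, we obtain $[e]_U\leq C\delta^{-2m}$.

Next, let $v\in C^{2m}$ have compact support in the interior of $U$. Plancherel's identity gives $\langle Lv,v\rangle_{L^2}\geq\min\{1,\min_Up\}\|v\|_{L^2}^2$, so $\|v\|_{L^2}\leq C\|Lv\|_{L^2}$. It follows that
\[
\|(\delta D)^{2m}v\|_{L^2}\leq\|(\rho^2-\delta^2D^2)^mv\|_{L^2}\leq C\|Lv\|_{L^2},
\]
and hence $[v]_\R\leq C\|Lv\|_{L^2}$. Let $E\subset U$ be a compact interval, let $E'$ be a compact interval in its interior, and let $\chi$ be a smooth cutoff that equals one on $E'$ and has compact support in the interior of $E$. Since $Le=0$, Leibniz's rule gives
\begin{equation}\label{eq:comm}
L(\chi e)=\delta\sum_{j<2m}\beta_j\,(\delta D)^je ,
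\end{equation}
where the $\beta_j$ are supported in $\supp\chi$ and have $C^1$ norms bounded uniformly in $\rho,\delta\leq1$. Therefore $[e]_{E'}\leq C\delta[e]_E$.

Fix a compact interval $U_1$ in the interior of $U$, with $I$ in the interior of $U_1$. Iterating the last inequality over $4m+1$ nested intervals gives $[e]_{U_1}\leq C\delta^{2m+1}$, and $2m$ further iterations, arranged in advance, give $[e]_{U_1}\leq C\delta^{4m+1}$. Thus $\|e\|_{H^{2m}(U_1)}\leq C\delta^{2m+1}$. The Sobolev embedding gives the same bound for $\sup_{U_1}|D^je|$ when $j<2m$, and $Le=0$ then gives $\sup_{U_1}|D^{2m}e|\leq C\delta$.

\emph{Step 3: an exact imitation.}
Take the cutoff $\chi$ for $E=U_1$ and $E'=I$, and put $r=L(\chi e)/p$. By \eqref{eq:comm} and Step~2, $\|r\|_{C^1}\leq C\delta\leq1$ when $c$ is small. Since $r$ is supported in $U$, the function $h=h^0-r$ belongs to $\M(\R)$, and it satisfies the stated norm bound. By \eqref{eq:inverse}, $r_\lambda=\chi e/(1+\tau)=\chi(d_\lambda-s)$. Hence $(h-g)_\lambda=d_\lambda-r_\lambda=s$ on $I$, which proves Part~1.

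\emph{Step 4: the remaining parts.}
Given a vector in $\R^n$, choose a nonzero smooth $v$ with these slopes on the grid and with compact support in the interior of $U$. By \eqref{eq:inverse}, $v=g_\lambda$ for some nonzero $g\in C^1_b$. Part~2 now follows from Part~1.

In Part~3, $(h-g)_\lambda$ equals a constant $s$ on $I$, so \eqref{eq:ode} gives $h-g=s(1+\tau/p)$ on $I$. At a point where $g'\leq-1$, this yields $s\tau(1/p)'\geq1$. Thus $|s|\geq c/\tau$ and $\|h-g\|_\infty\geq c(1+1/\tau)$.
\end{proof}

\section{Proofs for Section~\ref{sec:regional}}

\begin{lemma}[Compact support]\label{lem:compact}
Let Assumption~\ref{ass:interior} hold, and consider a certificate for $I$. Put $\mu=W\dd x-\nu$ and $G=\Phi*\mu$. Then $G$ vanishes outside $I$, $G'=-\lambda W'/p$ on $J$, and neither $G$ nor $W$ is identically zero.
\end{lemma}

\begin{proof}
The measure $\mu$ is supported in $I$, and $G'=\lambda w$ by \eqref{eq:dual}. By \eqref{eq:vanish}, $G'=0$ on $\supp P\setminus I$. If $\supp P\neq\R$, then $G'$ is real analytic on each component of $\R\setminus I$ and vanishes on an interval in each. In either case $G'=0$ outside $I$. Since $G$ tends to zero at $\pm\infty$, it vanishes outside $I$. On $J$ we have $W'=-wp$, which gives the formula for $G'$.

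The measure $\mu$ has an atom, so the entire function $\widehat\mu$ has only isolated zeros. Hence $\widehat G=f\widehat\mu$ is not identically zero. Finally, $W\equiv0$ would imply $G\equiv0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
Put $B_s(t)=e^{s(\Delta-t)}\mathbf 1_{[0,\Delta]}(t)$. Every $C^1$ function $v$ satisfies
\[
v(x+\Delta)-e^{s\Delta}v(x)=\int B_s(t)\,(v'-sv)(x+t)\dd t .
\]
Apply this identity for $s_1,\dots,s_{2m}$ in turn. For $v\in C^{2m}(J)$, we obtain
\[
\sum_j\gamma_jv(x+j\Delta)=\int B(t)\,R(D)v(x+t)\dd t ,
\]
where $B$ is a constant multiple of the exponential B-spline $B_{s_1}*\dots*B_{s_{2m}}$. Taking $v=1$ and using $\sum_j\gamma_j=R(0)$ shows that $\int B=1$. The factor belonging to a real root is nonnegative. A conjugate pair $\sigma\pm i\beta$ contributes
\[
(B_{\sigma+i\beta}*B_{\sigma-i\beta})(t)=e^{\sigma(2\Delta-t)}\,\frac{\sin(\beta\min\{t,2\Delta-t\})}{\beta},\qquad0\leq t\leq2\Delta,
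\]
which is nonnegative by \eqref{eq:spacing}. Thus $B$ is a probability density. Now take $v=h_\lambda'$, for which $R(D)v=h'$ by \eqref{eq:ode}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
\emph{1.} Suppose that a certificate exists. The function $W$ is continuous on $J$ and vanishes at the endpoints of $I$. By Lemma~\ref{lem:compact} and integration by parts,
\[
0=\int_IG'\dd x=\lambda\int_IW\,(1/p)'\dd x .
\]
Since $W\geq0$ and $W\not\equiv0$, this is impossible if $p'\neq0$ on $I$. For the Gaussian kernel, $G$ would be a nonzero analytic function with compact support. Finally, $f=\widehat G/\widehat\mu$ extends to a meromorphic function on $\mathbb C$. For noninteger $m$, the function $(1+\ell^2\omega^2)^{-m}$ has no such extension, since it has a branch point at $i/\ell$.

\emph{2.} If the kernel is Markov and $p$ is constant, every region contains $2m+1$ equally spaced points satisfying \eqref{eq:spacing}. They are informative by \eqref{eq:filter}.

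Conversely, suppose that every region contains an informative grid. If $p'$ were nonzero at some point, it would be nonzero on a region, contrary to Part~1. Thus $p=p_0$ on $J$, and Lemma~\ref{lem:compact} gives $G=-\lambda W/p_0$ for every certificate. Because the kernel is of Sobolev type, there is a tempered distribution $\Lambda$ with $\widehat\Lambda=1/f$. From $\widehat G=f\widehat\mu$ we obtain
\begin{equation}\label{eq:local}
\Lambda*W=-(p_0/\lambda)\,\mu ,
\end{equation}
so $\Lambda*W$ is supported in $I$. Let the regions shrink to a point $x_0\in J$, and scale their certificates so that $\int W\dd x=1$. The functions $W$ are then probability densities whose supports shrink to $x_0$. Hence $\Lambda*W\to\Lambda(\cdot-x_0)$ as distributions, and $\Lambda$ is supported at the origin. Such a distribution is a finite combination of derivatives of $\delta_0$, so $1/f$ is a polynomial.
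\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
\emph{1.} The null space of $Q(D)$ is spanned by the $2m$ functions $x^ke^{\pm x/\ell}$, $0\leq k<m$. By Rolle's theorem, a nonzero element has at most $2m-1$ real zeros. Since $n\leq2m$, the null space contains functions $q_1,\dots,q_n$ with $q_j(\xi_i)=\mathbf 1\{i=j\}$. They do not depend on $\lambda$.

Suppose that a certificate exists at the penalty $\lambda$. By Lemma~\ref{lem:compact}, $\mu=Q(D)G$ with $G$ compactly supported. As $Q$ is even, $\int q_j\dd\mu=0$, that is, $a_j=\int_Iq_jW\dd x$. Integrating \eqref{eq:dual} against $P$ gives $\lambda W(x)=\int_Ik(x,z)W(z)\dd z$ for $x\in I$, where
\[
k(x,z)=\int_{I\cap(x,\infty)}\Bigl(\Phi'(y-z)-\sum_jq_j(z)\Phi'(y-\xi_j)\Bigr)\dd P(y).
\]
This bounded kernel defines a compact operator on $L^2(I)$ that does not depend on $\lambda$. Since $W\not\equiv0$, the penalty is one of its eigenvalues, and the claim follows.

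\emph{2.} Sufficiency follows from \eqref{eq:filter}. For necessity, take a certificate. Equation \eqref{eq:local} reads $R(D)W=\nu$. Integrating against $e^{s_kx}$ and using that $R$ is even, we find $\sum_ja_je^{s_k\xi_j}=0$. The nonzero polynomial $\sum_ja_jz^{j-1}$ therefore vanishes at each $e^{s_k\Delta}$. The roots $s_k$ are simple, because $R'$ vanishes only at $0$ and $\pm1/\ell$, where $R\geq1$. By \eqref{eq:spacing}, the $2m$ numbers $e^{s_k\Delta}$ are distinct. Hence $n-1\geq2m$.
\end{proof}

\section{Proofs for Section~\ref{sec:inference}}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Put $u_j=(\Sigma+\lambda)^{-1}\phi'(\xi_j)$ and $\Gamma=(\int u_ju_k\dd P)_{j,k}$. If $a^\top\Gamma a=0$, then $a^\top\theta(h)=0$ for all $h$ by \eqref{eq:dual}, and $\Theta(I)=\R^n$ forces $a=0$. Thus $\Gamma>0$.

\emph{1.} Choose $h\in\M(I)$ with $\theta(h)\notin\mathcal K$. For independent observations, $\Omega$ is the covariance matrix of $((Y-h_\lambda(X))u_j(X))_j$, so $\Omega\geq\operatorname{Var}(\varepsilon)\Gamma>0$. By \eqref{eq:clt}, the Wald statistic divided by $T$ has a positive probability limit.

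\emph{2.} Choose $h\in\M(I)$ with $\theta(h)=\theta(g)$, and put $d=h-g$. Let $\widehat\Sigma=T^{-1}\sum_t\phi(X_t)\otimes\phi(X_t)$ and $\widehat u_j=(\widehat\Sigma+\lambda)^{-1}\phi'(\xi_j)$. Let $S$ be the $T\times n$ matrix with entries $\widehat u_j(X_t)$, so that $\widehat\theta_T=T^{-1}S^\top(Y_t)_{t\le T}$. Define
\[
\widehat\Gamma=T^{-1}S^\top S,\qquad z_T=T^{-1}S^\top(d(X_t))_{t\le T}.
\]
Since $\theta(d)=0$,
\[
z_{T,j}=\Bigl\langle\widehat u_j,\ \frac1T\sum_t\bigl[(d-d_\lambda)(X_t)\phi(X_t)-\lambda d_\lambda\bigr]\Bigr\rangle_\Hs .
\]
The summands are independent, bounded, and centered, and $\|\widehat u_j\|_\Hs\leq\|\phi'(\xi_j)\|_\Hs/\lambda$. Thus $\mathbb E|z_T|\leq CT^{-1/2}$. The resolvent identity gives $\|\widehat\Gamma-\Gamma\|\leq C\|\widehat\Sigma-\Sigma\|$, and $\mathbb E\|\widehat\Sigma-\Sigma\|^2_{\mathrm{HS}}\leq1/T$. The event $\mathcal E=\{\widehat\Gamma\geq\Gamma/2\}$ therefore has probability at least $1-C/T$.

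Condition on the covariates. On $\mathcal E$, put $v=S\widehat\Gamma^{-1}z_T$, so that $T^{-1}S^\top v=z_T$ and $|v|^2\leq CT|z_T|^2$. Replacing $\eta g$ by $\eta h$ has the same effect on $\widehat\theta_T$ as shifting the error vector by $\eta v$. Let $q$ be the joint density of the errors, and let $\mathcal I$ be the Fisher information of one error. Since the scores of the errors are independent and centered,
\[
\int|q(y-\eta v)-q(y)|\dd y\leq\eta\int|v^\top\nabla q(y)|\dd y\leq\eta\sqrt{\mathcal I}\,|v| .
\]
Averaging over the covariates bounds the total variation distance by
\[
\Pr(\mathcal E^c)+C\eta\sqrt T\,\mathbb E|z_T|\leq C(1/T+\eta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Since $\gamma_0\neq0$, the matrix $A$ has full row rank, and $A\Omega A^\top>0$. By \eqref{eq:filter}, $(A\theta(h))_i=\int B(t)h'(\xi_i+t)\dd t$. The rest of the argument is that of Sen (2025, Propositions~4.8 and~4.9).

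If $h$ is nondecreasing on $I$, then $A\theta(h)\geq0$. The statistic is then at most the one computed from $A(\widehat\theta_T-\theta(h))$. By \eqref{eq:clt}, the latter converges to the chi-bar-square law for $A\Omega A^\top$. This law has mass at most $1/2$ at zero and a positive density on $(0,\infty)$, so the plug-in critical value converges to its $(1-\alpha)$-quantile. This proves the level statement.

Otherwise, $h'<0$ on a subinterval of $I$. Every sufficiently fine grid has $2m+1$ consecutive points there, so some coordinate of $A\theta(h)$ is negative. The statistic divided by $T$ then has a positive probability limit.
\end{proof}

\end{document}
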